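\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ft}{f_{\mathrm{TAP}}}
\newcommand{\fs}{f_{\mathrm{sph}}}
\newcommand{\tX}{\tilde X}

\title{The TAP Free Energy for Linear Regression with Arbitrary Priors\\ and Arbitrary Responses at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
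Variational inference replaces a posterior integral by an optimization problem. In high-dimensional linear regression the natural objective is the Thouless--Anderson--Palmer (TAP) free energy, but proofs of its exactness have assumed that the data come from the model being fitted. We remove this assumption, together with all structural assumptions on the prior. For a Gaussian design, any noise level $\Delta>0$ and any prior on a ball of radius $O(\sqrt p)$, the free energy asymptotically equals the TAP maximum under an explicit Plefka-type constraint. The formula holds simultaneously for all responses of norm $O(\sqrt p)$, and replica symmetry is not assumed. For product priors the constraint is a scalar mutual information inequality, and constrained near-maximizers approximately solve the TAP equations. For the spherical prior we recover the theorem of Yu and Liu (2025) and determine exactly when their unconstrained formula is valid for every response.
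\end{abstract}

\section{INTRODUCTION}

Variational inference approximates a posterior by maximizing a tractable functional \citep{WJ}. When the sample size is comparable to the dimension, the naive mean-field functional misses a term of leading order. The TAP free energy \citep{TAP} supplies this term, the Onsager correction. Its version for linear regression was proposed by \citet{KMTZ}.

Let $X\in\R^{N\times p}$ be a design, $y\in\R^N$ a response and $\pi$ a prior. A statistician who fits the model $y=X\beta+\sqrt\Delta\,z$, with $\beta\sim\pi$ and standard Gaussian noise $z$, obtains the partition function and free energy
\begin{align}
\mathcal Z_p=\int e^{-\frac1{2\Delta}\|y-X\beta\|^2}\,\pi(d\beta),\qquad F_p=\frac1p\ln\mathcal Z_p .
\end{align}
For the uniform prior on the sphere, \citet{QS} proved that $F_p$ is asymptotically the maximum of the TAP functional when $\Delta$ is large. \citet{YL} reached every $\Delta>0$ by dominating the functional with a ridge objective. \citet{LY} then reduced the error to $O_P(1/p)$, allowed more general designs, and identified the maximizer with the posterior mean. For product priors, \citet{CFLM} constructed a local optimizer that describes the posterior.

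All of these results are Bayes-optimal: $y$ is generated from the prior and noise level that define $\mathcal Z_p$. This assumption gives overlap concentration and the replica symmetric formula \citep{RP,BMDK}. It fails if the prior, the noise or the linear model is wrong, and the posterior may then split into many states. We therefore ask:
\begin{quote}
\emph{Does the TAP functional compute the free energy when nothing is known about how the response was generated?}
\end{quote}

Several earlier works bear on this question. \citet{BCPS} analyze mismatched regression with a Gaussian prior and a log-concave posterior. Variational formulas for the limiting free energy of Ising and spherical perceptrons were recently given by \citet{OAI}; these concern a deterministic limit for two specific priors. For spherical quadratic Hamiltonians, \citet{BK} and \citet{BBF} prove TAP formulas under the condition of \citet{Plefka}, by arguments that rely on diagonalization. The closest result in form is Corollary~3 of \citet{CPS}. It represents the free energy of Ising mixed spin glasses as a classical TAP maximum under an $\varepsilon$-relaxed replica symmetry constraint. Its proof uses Parisi theory for centered Gaussian Hamiltonians, which does not cover the squared loss or a general prior.

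We answer the question for every prior on a ball of radius $O(\sqrt p)$. The TAP functional, with its usual Onsager term, is exact once the maximization is restricted by an explicit information inequality (Theorem~\ref{thm:main}). The response may even be chosen after seeing $X$. For product priors it suffices to optimize over the Gaussian tilts used by \citet{KMTZ} (Theorem~\ref{thm:prod}). The restriction can neither be dropped nor weakened to the classical, local, Plefka condition.

Two ideas in the proof are due to \citet{Subag} and \citet{CPS}. Free energies that are forced to spread over many directions concentrate strongly enough to be uniform in the center, and the Onsager term should be sought at a center of maximal norm. In place of Parisi theory we use the logarithmic Sobolev inequality, which shows that the model around such a center is close to a spiked covariance model. We then analyze that model for an arbitrary law of the spike.

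Section~2 defines the functional and the constraint, and Section~3 states the results. The main theorem is proved in Section~4. Section~5 shows that the constraint is needed, and Section~6 lists open problems. Auxiliary lemmas and the two special classes of priors are treated in the appendices.

\section{PRELIMINARIES}

Fix $\alpha,\Delta>0$ and $K\ge1$, and let $N/p\to\alpha$. The entries of $X$ are i.i.d.\ $\cN(0,1/N)$. The prior $\pi$ is any probability measure on $\B$, not depending on $X$, and the response is any point of $\cY$, where
\[
\B=\{\beta\in\R^p:\|\beta\|\le K\sqrt p\},\qquad \cY=\{y\in\R^N:\|y\|\le K\sqrt p\}.
\]
Constants $C$ depend only on $(\alpha,\Delta,K)$. The terms $o(1)$ and the phrase ``$p$ large'' may also depend on the sequence $N(p)$ and on the small parameters $\varepsilon,\delta$ below. They are always uniform in the measures and vectors involved. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $W_1,W_\infty$ for the Euclidean Wasserstein distances.

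\subsection{TAP Free Energy}

For a probability measure $Q$ on $\B$, let $a_Q$ be its mean and let $v_Q=\frac1N\int\|\beta-a_Q\|^2dQ$. Put $\cE(a)=-\frac1{2\Delta}\|y-Xa\|^2$ and
\begin{align}\label{eq:tap}
\ft(Q)=\frac1p\Big[\cE(a_Q)-\frac N2\ln\Big(1+\frac{v_Q}\Delta\Big)-\KL(Q\|\pi)\Big].
\end{align}
On product measures this is the functional of \citet{KMTZ}. If $\pi$ is uniform on the sphere of radius $\sqrt p$ and $Q$ is its restriction to a thin band centered at $a$, then \eqref{eq:tap} reduces asymptotically to the functional of \citet{QS},
\begin{align}\label{eq:sph}
\fs(a)=\frac{\cE(a)}p-\frac\alpha2\ln\Big(1+\frac{c(a)}{\alpha\Delta}\Big)+\frac12\ln c(a),\qquad c(a)=1-\frac{\|a\|^2}p .
\end{align}

\subsection{Plefka Condition}

Let $\xi\sim\mu$ and $g\sim\cN(0,I_p)$ be independent, and let $r\ge0$. The log-likelihood ratio of $\sqrt r\,\xi+g$ against $g$ is $\ell_\mu(w)=\ln\int e^{\sqrt r\,w\cdot\xi-r\|\xi\|^2/2}\mu(d\xi)$. With $\gamma=N^{-1/2}$, define
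\begin{align}
\psi_\mu(r)=\E\,\ell_\mu(\sqrt r\,\xi+g),\qquad
\Psi_\mu(r)=\frac{\ln\E\,e^{(1+\gamma)\ell_\mu(g)}}{\gamma(1+\gamma)},\qquad
u(r)=\frac{r-\ln(1+r)}2 .
\end{align}
Thus $\psi_\mu$ is a Kullback--Leibler divergence and $(1+\gamma)\Psi_\mu$ is the corresponding R\'enyi divergence of order $1+\gamma$. Set $\Xi(\tau)=\tau/\sqrt{\Delta+\|\tau\|^2/N}$. The \emph{Plefka defect} of $Q$ is
\begin{align}\label{eq:defect}
\cP(Q)=\frac1p\sup_{r\ge0}\big\{\Psi_\mu(r)-Nu(r)\big\}\ \ge 0,\qquad \mu=\text{law of }\Xi(\beta-a_Q)\text{ under }Q .
\end{align}
It does not involve $X$, $y$ or $\pi$. Since $Nu(r)$ is the divergence of $\cN(0,(1+r)I_N)$ from $\cN(0,I_N)$, a small defect has a simple meaning: at every signal strength, the normalized fluctuations of $Q$ are no more visible in noise than a standard Gaussian vector of dimension $N$.

We also use a simpler variant $\cP^\circ(Q)$, obtained from \eqref{eq:defect} by replacing $\Psi_\mu$ with $\psi_{\mu^\circ}$, where $\mu^\circ$ is the law of $(\beta-a_Q)/\sqrt{\Delta+v_Q}$. For $Q=\bigotimes_iQ_i$ it involves only scalar channels:
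\begin{align}\label{eq:scalar}
\cP^\circ(Q)=\frac1p\sup_{s\ge0}\Big\{\sum_{i=1}^p\psi_i(s)-Nu\big(s(\Delta+v_Q)\big)\Big\},\qquad
\psi_i(s)=\frac s2\Var(Q_i)-I(\beta_i;\sqrt s\,\beta_i+g_i).
\end{align}
Expanding at $s=0$ shows that $\cP^\circ(Q)=0$ implies
\begin{align}\label{eq:local}
\sum_{i=1}^p\Var(Q_i)^2\le N(\Delta+v_Q)^2,
\end{align}
which is the regression analogue of the classical Plefka condition.

A subscript $\Delta'$ on $\Xi$, $\cP$ or $\cP^\circ$ means that $\Delta$ is replaced by $\Delta'\in[\Delta,\Delta+1]$. The maps $\Xi_{\Delta'}$ are $\Delta^{-1/2}$-Lipschitz. We fix a constant $\theta<1$ such that $\|\Xi_{\Delta'}(\tau)\|^2\le\theta N$ whenever $\|\tau\|\le2K\sqrt p$ and $p$ is large, and we put $r_0=\theta/(1-\theta)$.

\subsection{Gaussian Inequalities}

Let $P$ be a Gaussian measure with covariance at most $\sigma^2I$. For a $1$-Lipschitz function $f$, a Borel set $A$ and a probability measure $P'$ with a smooth positive density, we have \citep{Ledoux}
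\begin{align}
\E_Pe^{t(f-\E_Pf)}&\le e^{t^2\sigma^2/2},\qquad P(A)\,P\big(\mathrm{dist}(\cdot,A)\ge s\big)\le e^{-s^2/(4\sigma^2)},\label{eq:conc}\\
\KL(P'\|P)&\le\frac{\sigma^2}2\,\E_{P'}\Big\|\nabla\ln\frac{dP'}{dP}\Big\|^2.\label{eq:lsi}
\end{align}
Also $\mathbb P(\|X\|>1+\sqrt{p/N}+s)\le e^{-Ns^2/2}$. We may therefore fix constants $K_1$ and $M$ such that, for large $p$,
\begin{align}\label{eq:K1}
\mathbb P(\|X\|>K_1)\le\tfrac12e^{-p}(1-\theta)^{N/2},\qquad F_p\ge-M+1\ \text{ whenever }\|X\|\le K_1,\ y\in\cY .
\end{align}

\section{MAIN RESULT}

\begin{theorem}\label{thm:main}
Fix $\alpha,\Delta>0$ and $K\ge 1$. For every sufficiently small $\varepsilon>0$, all large $p$ and every prior $\pi$ on $\B$, the following holds with probability at least $1-2e^{-p}$. Simultaneously for all $y\in\cY$,
\begin{align}\label{eq:main}
-\varepsilon\ \le\ \sup_{Q:\ \cP(Q)\le\varepsilon}\ft(Q)-F_p\ \le\ C\varepsilon^{1/18}.
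\end{align}
Moreover, the posterior mean is within distance $\varepsilon\sqrt p$ of the convex hull of
$\{a_Q:\cP(Q)\le\varepsilon,\ \ft(Q)\ge F_p-\varepsilon\}$.
\end{theorem}

\begin{proof}
The right inequality is Lemma~\ref{lem:lower} below, with $\delta=\varepsilon^{1/36}$ and $\Delta'=\Delta$. For the rest, apply Lemmas~\ref{lem:center} and~\ref{lem:upper} with the trivial partition and with $\delta$ much smaller than $\varepsilon^{16}$. For every unit vector $e$ they give a measure $Q$ with $\cP(Q)\le\varepsilon$, $\ft(Q)\ge F_p-\varepsilon$ and $e\cdot a_Q\ge e\cdot\hat\beta-\varepsilon\sqrt p$, where $\hat\beta$ is the posterior mean. This proves the left inequality and, by hyperplane separation, the last claim.
\end{proof}

If $\varepsilon=\varepsilon_p$ tends to zero slowly, the constrained maximum equals $F_p+o_P(1)$ uniformly in $y$. Whenever the means of the near-maximizers cluster at one point, that point approximates the posterior mean.

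For product priors the variational problem becomes finite-dimensional.

\begin{theorem}\label{thm:prod}
Let $\pi=\pi_0^{\otimes p}$ with $\pi_0$ supported in $[-K,K]$. For every sufficiently small $\varepsilon>0$ and all large $p$, with probability at least $1-3e^{-p}$ the following hold for all $y\in\cY$.
\begin{enumerate}
\item[(i)] The bounds \eqref{eq:main} hold when the supremum is taken over product measures with $\cP^\circ(Q)\le\varepsilon$. They still hold if in addition $Q_i(d\beta)\propto e^{h_i\beta-\kappa\beta^2/2}\pi_0(d\beta)$ for some $h\in\R^p$ and $\kappa>0$.
\item[(ii)] Every product measure $Q$ with $\cP^\circ(Q)\le\varepsilon$ and $\ft(Q)\ge F_p-\varepsilon$ approximately solves the TAP equations. With $a=a_Q$,
\begin{align}\label{eq:tapeq}
\frac1p\sum_{i=1}^p\KL(Q_i\|Q_i^*)\le C\varepsilon^{1/36},\qquad
Q_i^*(d\beta)\propto\exp\Big(\frac{[X^\top(y-Xa)]_i}\Delta\,\beta-\frac{(\beta-a_i)^2}{2(\Delta+v_Q)}\Big)\pi_0(d\beta).
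\end{align}
\end{enumerate}
\end{theorem}

For the spherical prior the constraint can be solved in closed form.

\begin{corollary}\label{cor:sph}
Let $\pi$ be uniform on the sphere of radius $\sqrt p$. Then, in probability,
\begin{align}\label{eq:cor}
\sup_{y\in\cY}\Big|F_p-\max\big\{\fs(a):\|a\|<\sqrt p,\ (\sqrt\alpha-1)\,c(a)\le\alpha\Delta\big\}\Big|\longrightarrow0 .
\end{align}
The unconstrained formula $F_p=\max_a\fs(a)+o_P(1)$ holds uniformly over $\cY$ if and only if $\alpha\Delta\ge\sqrt\alpha-1$.
\end{corollary}

These two statements are proved in Appendices~\ref{app:prod} and~\ref{app:sph}. Formula \eqref{eq:cor} is close to Theorem~1.2 of \citet{BBF}, and we include it to connect Theorem~\ref{thm:main} with the Bayes-optimal case. There $y\in\cY$ with high probability if $K$ is large. The ridge computation of \citet[Sections~4.2 and~4.4]{YL} shows that the ridge estimator maximizes $\fs$ up to $o_P(1)$, and that its value of $c$ tends to the positive solution of $E=(\alpha\Delta+E)/(\alpha\Delta+E+\alpha)$. The number $x=\alpha E/(\alpha\Delta+E)=1-E$ is smaller than both $1$ and $\alpha$. Hence $x<\sqrt\alpha$, which is the constraint in \eqref{eq:cor} with strict inequality. Their main theorem follows, without use of the replica symmetric formula.

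\section{PROOF OF THE MAIN RESULT}

\subsection{Equivalence of a Spiked Design and a Gaussian Channel}

For $\|\xi\|^2\le\theta N$, the density of $\cN(0,I_p-\xi\xi^\top/N)$ with respect to $\cN(0,I_p)$ is
\[
\Lambda_\xi(z)=\Big(1-\frac{\|\xi\|^2}N\Big)^{-1/2}\exp\Big(-\frac{(z\cdot\xi)^2}{2(N-\|\xi\|^2)}\Big)\le(1-\theta)^{-1/2}.
\]
Let $\varphi(q)=-\frac12(q+\ln(1-q))$. For $z\sim\cN(0,I_p)$, Gaussian integration gives
\begin{align}\label{eq:Lam}
\E_z[\Lambda_\xi\Lambda_{\xi'}]=\big(1-(\xi\cdot\xi'/N)^2\big)^{-1/2},\qquad \E_z[\Lambda_\xi\ln\Lambda_\xi]=\varphi(\|\xi\|^2/N).
\end{align}
Write $z_1,\dots,z_N$ for the rows of $\sqrt NX$. Let $P_0$ be the law of $X$, and let $P^\xi$ be the \emph{spiked law}, with density $\prod_j\Lambda_\xi(z_j)$ with respect to $P_0$. The link with regression is the identity
\begin{align}\label{eq:link}
\frac{dP^{\Xi(\tau)}}{dP_0}(X)=\Big(1+\frac{\|\tau\|^2}{N\Delta}\Big)^{N/2}e^{-\frac1{2\Delta}\|X\tau\|^2}.
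\end{align}

The next lemma explains the definition of $\cP$. It is a R\'enyi analogue of the replica formulas for rank-one models \citep{LM}. Obtaining overlap concentration at a contact point is an idea from the Hamilton--Jacobi approach of \citet{Mourrat}.

\begin{lemma}\label{lem:spike}
Uniformly over probability measures $\mu$ on $\{\|\xi\|^2\le\theta N\}$,
\begin{align}\label{eq:spike}
\frac1{\gamma(1+\gamma)}\ln\E_{P_0}\Big[\Big(\int\frac{dP^\xi}{dP_0}\,\mu(d\xi)\Big)^{1+\gamma}\Big]=\sup_{r\ge0}\{\Psi_\mu(r)-Nu(r)\}+o(N).
\end{align}
The supremum is attained in $[0,r_0]$, and $\Psi_\mu(r)\ge\frac r2\|\int\xi\,d\mu\|^2$.
\end{lemma}

\begin{proof}
Let $(B_r)$ be a standard Brownian motion in $\R^p$, independent of $X\sim P_0$. Define
\[
Z_{n,r}=\int\prod_{j\le n}\Lambda_\xi(z_j)\,e^{\xi\cdot B_r-r\|\xi\|^2/2}\mu(d\xi),\qquad H(n,r)=\frac{\ln\E Z_{n,r}^{1+\gamma}}{\gamma(1+\gamma)} .
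\]
Then $H(0,r)=\Psi_\mu(r)$, and $H(N,0)$ is the left side of \eqref{eq:spike}. Let $\langle\cdot\rangle$ average over independent samples $\xi,\xi'$ from the probability measure proportional to the integrand. Let $\E_{n,r}$ be the expectation tilted by $Z_{n,r}^{1+\gamma}$; a bracket under $\E_{n,r}$ has the same indices $(n,r)$. Put $R=\xi\cdot\xi'/N$, $m=\langle\xi\rangle$ and $V=\langle\xi\xi^\top\rangle-mm^\top$.

\emph{Step 1: derivatives in $r$.} We have $dZ=Z\,m\cdot dB$ and $d(Zm)=Z(V+mm^\top)\,dB$. Let $c_\gamma=\gamma(1+\gamma)/2$. By It\^o's formula, $Z^{1+\gamma}$ has drift $c_\gamma Z^{1+\gamma}\|m\|^2$, and $Z^{1+\gamma}\|m\|^2=Z^{\gamma-1}\|Zm\|^2$ has drift
$Z^{1+\gamma}(\|V\|_F^2+2\gamma\,m^\top Vm+c_\gamma\|m\|^4)$. Since $N^2\langle R^2\rangle=\|V\|_F^2+2m^\top Vm+\|m\|^4$, it follows that
\begin{align}
\partial_rH&=\tfrac12\E_{n,r}\|m\|^2=\tfrac N2\,\E_{n,r}\langle R\rangle\in[0,\theta N/2],\label{eq:d1}\\
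\partial_r^2H&=\tfrac12\E_{n,r}\big[\|V\|_F^2+2\gamma\,m^\top Vm\big]+\tfrac{c_\gamma}2\Var_{n,r}(\|m\|^2)\ \ge\ \tfrac{\gamma N^2}4\,\E_{n,r}\big\langle(R-\E_{n,r}\langle R\rangle)^2\big\rangle .\label{eq:d2}
\end{align}
Because $u'(r)=r/(2(1+r))$, the case $n=0$ gives the last sentence of the lemma.

\emph{Step 2: adding a row.} Write $Z_{n+1,r}=Z_{n,r}\lambda(z_{n+1})$ with $\lambda=\langle\Lambda_\xi\rangle$. Since $0\le\lambda\le(1-\theta)^{-1/2}$ and $\E_z\lambda=1$, an expansion in $\gamma$ gives
\begin{align}\label{eq:row}
H(n+1,r)-H(n,r)=\frac{\ln\E_{n,r}\E_z\lambda^{1+\gamma}}{\gamma(1+\gamma)}=\E_{n,r}\E_z[\lambda\ln\lambda]+O(\gamma).
\end{align}
In particular these increments are bounded. We claim that, for deterministic $q\in[0,\theta]$ and $k\in\{n,n+1\}$,
\begin{align}\label{eq:claim}
\E_{k,r}\langle(R-q)^2\rangle=o(1)\quad\Longrightarrow\quad H(n+1,r)-H(n,r)=\varphi(q)+o(1).
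\end{align}
The case $k=n+1$ reduces to $k=n$. Indeed, $\E_z[\Lambda_\xi\Lambda_{\xi'}]\ge1$ and the bound on $\lambda$ give
\[
\E_{n+1,r}\langle(R-q)^2\rangle=\frac{\E_{n,r}\E_z\big[\lambda^{\gamma-1}\langle(R-q)^2\Lambda_\xi\Lambda_{\xi'}\rangle\big]}{\E_{n,r}\E_z\lambda^{1+\gamma}}\ge\sqrt{1-\theta}\ \E_{n,r}\langle(R-q)^2\rangle .
\]
Now let $k=n$. The variables $\xi\cdot m/N$ and $\|m\|^2/N$ are conditional expectations of $R$, so they too are within $o(1)$ of $q$ in $L^2$. The function $\chi(x)=(1-x^2)^{-1/2}$ is Lipschitz on $[-\theta,\theta]$, so \eqref{eq:Lam} yields
\[
\E_{n,r}\E_z(\lambda-\Lambda_m)^2=\E_{n,r}\big\langle\chi(R)-2\chi(\xi\cdot m/N)+\chi(\|m\|^2/N)\big\rangle=o(1).
\]
As $x\ln x$ is uniformly continuous on bounded intervals, we may replace $\lambda$ by $\Lambda_m$ on the right of \eqref{eq:row}. Then \eqref{eq:Lam} proves \eqref{eq:claim}.

\emph{Step 3: comparison.} For real $t<N$ let $U(t,r)=(N-t)\,u\big(\frac{Nr}{N-t}\big)$ and $q(t,r)=\frac{Nr}{N-t+Nr}$. Differentiation gives
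\[
\partial_rU=\frac{Nq}2,\qquad\partial_tU=\varphi(q),\qquad\partial_r^2U\le\frac{N^2}{2(N-t)},\qquad|\partial_tq|\le\frac1{N-t}.
\]
For $k\le n_*:=N-\lceil N^{3/4}\rceil$ put $D_k=\max_{r\ge0}\{H(k,r)-U(k,r)\}$. The maximum exists by \eqref{eq:d1}. At a maximizer $r$ we have $\partial_rH=\partial_rU$. This is true also if $r=0$, where $0\le\partial_rH\le\partial_rU=0$. Hence $\partial_r^2H\le\partial_r^2U$, and \eqref{eq:d1}--\eqref{eq:d2} give
\[
q(k,r)\le\theta,\qquad\E_{k,r}\big\langle(R-q(k,r))^2\big\rangle\le\frac2{\gamma(N-k)}\le2N^{-1/4}.
\]
Let $n<n_*$, and let $r$ be a maximizer for $k=n$ or for $k=n+1$. By \eqref{eq:claim} and the formulas for $U$, both $H(\cdot,r)$ and $U(\cdot,r)$ increase by $\varphi(q(k,r))+o(1)$ from $n$ to $n+1$. The two choices of $k$ give $D_{n+1}\ge D_n-o(1)$ and $D_{n+1}\le D_n+o(1)$, uniformly in $n$. Thus $D_{n_*}=D_0+o(N)$.

Finally, at $k=n_*$ the bound $q\le\theta$ forces $Nr=O(N^{3/4})$. Therefore $D_{n_*}=H(n_*,0)+O(N^{3/4})=H(N,0)+O(N^{3/4})$.
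\end{proof}

We also need continuity of the divergences. Part (c) below is a form of the Wasserstein continuity of entropy \citep{PW}. The proof is in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:cont}
Let $r\le r_0$, let $\mu,\mu'$ be supported in $\{\|\xi\|\le C\sqrt p\}$, and put $\bar\ell_\mu(\xi)=\E_g\,\ell_\mu(\sqrt r\,\xi+g)$.
\begin{enumerate}
\item[(a)] $\bar\ell_\mu$ is $C\sqrt p$-Lipschitz, and $\Psi_\mu(r)=\gamma^{-1}\ln\int e^{\gamma\bar\ell_\mu}d\mu+O(\sqrt p)\ge\psi_\mu(r)-O(\sqrt p)$.
\item[(b)] $|\Psi_\mu(r)-\Psi_{\mu'}(r)|\le C\sqrt p\,(W_\infty(\mu,\mu')+1)$.
\item[(c)] $\psi_\mu(r)\le\psi_{\mu'}(r)+C\sqrt p\,W_1(\mu,\mu')$. Here $\mu'$ need only have a finite second moment.
\end{enumerate}
\end{lemma}

\subsection{Concentration of Two Surrogate Free Energies}

From now on $\delta>0$ is sufficiently small, $L=\delta^{-16}$, and $p$ is large. For a center $a\in\B$ and a probability measure $G$ on $\B$, let
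\[
\Sigma_G=\int(\beta-a)(\beta-a)^\top G(d\beta),\qquad T_a(G;X)=-\frac{\tr(X\Sigma_GX^\top)}{2\Delta}-\frac L{2p}\|\Sigma_G\|_F^2 .
\]
The penalty forces $G$ to spread around $a$ in many directions. Define
\begin{align}
\Phi(a;X)&=\sup_G\big\{T_a(G;X)-\KL(G\|\pi)\big\},\label{eq:Phi}\\
\Phi^+(a;X)&=\sup_{G=\int G_w\nu(dw)}\Big\{T_a(G;X)+\int\big(\delta\|a_{G_w}-a\|^2-\KL(G_w\|\pi)\big)\nu(dw)\Big\}.\label{eq:Phiplus}
\end{align}
The second supremum runs over all mixtures, and it rewards splitting $G$ into components with displaced means. Neither quantity depends on $y$. Clearly $\Phi\le\Phi^+$ and $\Phi\le0$.

Let $\mathcal L=\B\cap L^{-2}\mathbb Z^p$. A volume comparison gives $|\mathcal L|\le(CL^2)^p$. Rounding coordinates toward zero sends each point of $\B$ to a point of $\mathcal L$ within distance $L^{-2}\sqrt p$.

\begin{lemma}\label{lem:conc}
There is a set $\Omega_\delta\subset\{\|X\|\le K_1\}$ with $P_0(\Omega_\delta^c)\le e^{-p}(1-\theta)^{N/2}$ such that
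\[
\big|\max\{\Theta(a;X),-Mp\}-\max\{\Theta(b;X'),-Mp\}\big|\le C\delta^2p
\]
for $\Theta\in\{\Phi,\Phi^+\}$, all $X,X'\in\Omega_\delta$, and all $a,b\in\B$ with $\|a-b\|\le L^{-2}\sqrt p$.
\end{lemma}

\begin{proof}
Fix $a$ and a candidate in \eqref{eq:Phi} or \eqref{eq:Phiplus}. At any $X$ where its objective exceeds $-Mp$, we have $\tr(X\Sigma_GX^\top)\le Cp$ and $\|\Sigma_G\|_F\le Cp/\sqrt L$. The squared norm of the gradient in $X$ is then
\[
\Delta^{-2}\|X\Sigma_G\|_F^2\le\Delta^{-2}\|\Sigma_G\|\tr(X\Sigma_GX^\top)\le C\delta^8p^2 .
\]
So $\max\{\Theta(a;\cdot),-Mp\}$ is a supremum of $C\delta^4p$-Lipschitz functions. By \eqref{eq:conc}, it deviates from its mean by more than $\delta^2p$ with probability at most $2e^{-p/(C\delta^4)}$. Let $\Omega_\delta$ be the set where $\|X\|\le K_1$ and no such deviation occurs for any $a\in\mathcal L$. Since $\ln|\mathcal L|\le Cp\ln(1/\delta)$, a union bound and \eqref{eq:K1} give the probability estimate.

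Moving the center by $L^{-2}\sqrt p$ changes $\Sigma_G$ by at most $CL^{-2}p$ in nuclear norm. When $\|X\|\le K_1$, this changes each objective by at most $Cp/L$. The claim follows by rounding to $\mathcal L$.
\end{proof}

We record how $\Phi$ is related to $\mathcal Z_p$. The Gibbs variational principle says that $\ln\mathcal Z_p=\max_GJ(G)$, where
\begin{align}\label{eq:J}
J(G):=\int\cE\,dG-\KL(G\|\pi)=\cE(a)+\nabla\cE(a)\cdot(a_G-a)-\frac{\tr(X\Sigma_GX^\top)}{2\Delta}-\KL(G\|\pi).
\end{align}
We have $\|a_G-a\|^2\le\|\Sigma_G\|_F$ and $\sup_{x\ge0}(C\sqrt x-Lx^2/2)=O(L^{-1/3})$. The penalty therefore absorbs linear terms:
\begin{align}\label{eq:lin}
|h\cdot(a_G-a)|\le\frac L{2p}\|\Sigma_G\|_F^2+C\delta^2p\qquad\text{whenever }\|h\|\le C\sqrt p .
\end{align}
Take $h=\nabla\cE(a)$, and use \eqref{eq:K1} and $\cE\le0$. For $X\in\Omega_\delta$, $y\in\cY$ and $a\in\B$ we obtain
\begin{align}\label{eq:ZPhi}
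\ln\mathcal Z_p\ge\cE(a)+\max\{\Phi(a;X),-Mp\}-C\delta^2p .
\end{align}

\subsection{Lower Bound on the Free Energy}

We allow the constraint to hold at a slightly larger noise level, since this will yield the TAP equations.

\begin{lemma}\label{lem:lower}
Let $X\in\Omega_\delta$, $y\in\cY$ and $\Delta'\in[\Delta,\Delta+1]$. Every $Q$ with $\cP_{\Delta'}(Q)\le\delta^{36}$ satisfies
\[
\ft(Q)\le F_p+C\delta^2+C(\Delta'-\Delta)^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\KL(Q\|\pi)<\infty$. Put $a=a_Q$. In an auxiliary experiment, draw $\beta\sim Q$, set $\tau=\beta-a$, $s=\|\tau\|^2/N$ and $\xi=\Xi_{\Delta'}(\tau)$, and draw $\tX\sim P^\xi$. Let $G_n$ be the conditional law of $\beta$ given the first $n$ rows of $\tX$. Let $k_n$ be the divergence of the law of these rows from their law under $P_0$.

R\'enyi divergences increase with their order, so Lemma~\ref{lem:spike} gives $k_N\le2\delta^{36}p$. Given the first $n$ rows, the next row of $\sqrt N\tX$ is centered with covariance $I-\int\xi\xi^\top dG_n/N$. Among centered laws with a given covariance, the Gaussian has the least divergence from $\cN(0,I)$. The chain rule and $\varphi(q)\ge q^2/4$ thus give
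\[
k_{n+1}-k_n\ge\frac1{4N^2}\,\E\Big\|\int\xi\xi^\top dG_n\Big\|_F^2 .
\]
One of the last $\lceil\delta^{18}N\rceil$ increments is at most $C\delta^{18}$. Fix such an $n$ and put $G=G_n$. Since $\tau\tau^\top\preceq C\xi\xi^\top$,
\begin{align}\label{eq:l1}
\frac L{2p}\,\E\|\Sigma_G\|_F^2\le C\delta^2p .
\end{align}

Given $\beta$, each coordinate of $\tX\tau$ has variance $s\Delta'/(\Delta'+s)$. Because $G$ is the conditional law given the first $n$ rows, these rows contribute $n\,\E[s\Delta'/(\Delta'+s)]$ to $\E\tr(\tX\Sigma_G\tX^\top)$. Each later row has conditional covariance at most $I/N$ and contributes at most $C$. Hence
\begin{align}\label{eq:l2}
\E\tr(\tX\Sigma_G\tX^\top)\le N\,\E\frac{s\Delta'}{\Delta'+s}+C\delta^{18}p .
\end{align}
Next, $I(\beta;\tX)\le\E\,\KL(P^\xi\|P_0)$, so by \eqref{eq:Lam}
\begin{align}\label{eq:l3}
\E\,\KL(G\|\pi)\le\KL(Q\|\pi)+I(\beta;\tX)\le\KL(Q\|\pi)+\frac N2\,\E\Big[\ln\Big(1+\frac s{\Delta'}\Big)-\frac s{\Delta'+s}\Big].
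\end{align}
Using $G$ as a candidate in \eqref{eq:Phi} and combining \eqref{eq:l1}--\eqref{eq:l3}, we get
\[
\E\,\Phi(a;\tX)\ge-\KL(Q\|\pi)-\frac N2\,\E\Big[\ln\Big(1+\frac s{\Delta'}\Big)+\frac{(\Delta'-\Delta)s}{\Delta(\Delta'+s)}\Big]-C\delta^2p .
\]
The bracket has zero derivative in $\Delta'$ at $\Delta'=\Delta$, so it is at most $\ln(1+s/\Delta)+C(\Delta'-\Delta)^2$. By Jensen's inequality, $\E\ln(1+s/\Delta)\le\ln(1+v_Q/\Delta)$.

Finally, $dP^\xi/dP_0\le(1-\theta)^{-N/2}$ implies $\mathbb P(\tX\notin\Omega_\delta)\le e^{-p}$. As $\Phi\le0$, Lemma~\ref{lem:conc} gives
$\E\,\Phi(a;\tX)\le\max\{\Phi(a;X),-Mp\}+C\delta^2p$. Now apply \eqref{eq:ZPhi}.
\end{proof}

\subsection{The Surrogate at an Extremal Center}

For the reverse bound we favor centers of large norm. At the resulting center, further splitting brings almost no gain.

\begin{lemma}\label{lem:center}
Let $X\in\Omega_\delta$ and $y\in\cY$, let $\hat\beta$ be the posterior mean, and let $e$ be a unit vector. There is $b\in\mathcal L$, the rounding of a point in the convex hull of the support of $\pi$, such that $e\cdot b\ge e\cdot\hat\beta-C\sqrt{\delta p}$ and, for every $X'\in\Omega_\delta$,
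\begin{align}
\Phi(b;X')&\ge\ln\mathcal Z_p-\cE(b)-C\sqrt\delta\,p\ge-Mp,\label{eq:c1}\\
\Phi^+(b;X')&\le\Phi(b;X')+C\delta^2p.\label{eq:c2}
\end{align}
Here $\mathcal Z_p$ and $\cE$ refer to the original data $(X,y)$.
\end{lemma}

\begin{proof}
Put $h=\sqrt{\delta p}\,e$. Let $a$ maximize
$w\mapsto\ln\int e^{\cE(\beta)+(h+2\delta w)\cdot\beta}\pi(d\beta)-\delta\|w\|^2$
over $\R^p$, and let $G_*\propto e^{\cE(\beta)+(h+2\delta a)\cdot\beta}\pi(d\beta)$. The first- and second-order conditions say that $G_*$ has mean $a$ and covariance at most $I/(2\delta)$. Comparing with $w=a_G$ and using the Gibbs principle gives, for every $G$,
\begin{align}\label{eq:ext}
J(G)+h\cdot a_G+\delta\|a_G\|^2\le J(G_*)+h\cdot a+\delta\|a\|^2 .
\end{align}
Take for $G$ the posterior, and recall that $J(G_*)\le\ln\mathcal Z_p$. This gives $J(G_*)\ge\ln\mathcal Z_p-C\sqrt\delta\,p$ and $e\cdot a\ge e\cdot\hat\beta-C\sqrt{\delta p}$.

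With center $a$ we have $\|\Sigma_{G_*}\|_F^2\le p/(4\delta^2)$. Hence, by \eqref{eq:J},
\[
\Phi(a;X)\ge J(G_*)-\cE(a)-L/(8\delta^2).
\]
Conversely, apply \eqref{eq:ext} to each component of a mixture $G=\int G_w\nu(dw)$, integrate, and expand around $a$:
\[
(\nabla\cE(a)+h+2\delta a)\cdot(a_G-a)-\frac{\tr(X\Sigma_GX^\top)}{2\Delta}+\int\big(\delta\|a_{G_w}-a\|^2-\KL(G_w\|\pi)\big)d\nu\le J(G_*)-\cE(a).
\]
By \eqref{eq:lin}, it follows that $\Phi^+(a;X)\le J(G_*)-\cE(a)+C\delta^2p$. We have proved \eqref{eq:c1}--\eqref{eq:c2} at the pair $(a,X)$. Moreover $\Phi(a;X)\ge-(M-\frac12)p$ for small $\delta$, by \eqref{eq:K1}. The truncation in Lemma~\ref{lem:conc} is therefore inactive, and that lemma transfers both bounds to $(b,X')$, where $b$ is the rounding of $a$.
\end{proof}

To exploit \eqref{eq:c2} we need an inexpensive way to split a measure. The next lemma is in the spirit of the decompositions of \citet{Eldan}. It follows from the classical optimality conditions for the rate--distortion problem \citep{Berger}, as shown in Appendix~\ref{app:aux}.

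\begin{lemma}\label{lem:dec}
For any $t>0$, every probability measure $G$ on $\B$ is a mixture $\int_\B G_w\,\nu(dw)$ such that $\int\KL(G_w\|G)\,d\nu\le tK^2p/2$ and
\[
\int e^{h\cdot(\beta-w)}G_w(d\beta)\le e^{\|h\|^2/(2t)}\quad\text{for all }h\in\R^p\text{ and $\nu$-a.e. }w .
\]
In particular, $G_w$ has mean $w$.
\end{lemma}

Fix $b$ from Lemma~\ref{lem:center}, and write $\tau=\beta-b$ for the rest of this section. For any matrix $\tX$ we describe the maximizer in $\Phi(b;\tX)$. On symmetric matrices let $\Gamma(A)=\ln\int e^{-\tau^\top A\tau}d\pi$. Put $A=\tX^\top\tX/(2\Delta)$, and let $B$ be the unique minimizer of the strongly convex function $\Gamma(A+B)+p\|B\|_F^2/(2L)$. Then
\begin{align}\label{eq:GX}
G_{\tX}(d\beta):=e^{-\tau^\top(A+B)\tau-\Gamma(A+B)}\pi(d\beta)\qquad\text{satisfies}\qquad B=\frac Lp\,\Sigma_{G_{\tX}} .
\end{align}
For all $\Sigma$ we have $-\frac L{2p}\|\Sigma\|_F^2\le-\tr(B\Sigma)+\frac p{2L}\|B\|_F^2$, with equality at $\Sigma=pB/L$. By the Gibbs principle, $G_{\tX}$ therefore attains $\Phi(b;\tX)$.

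Now keep $b$ fixed, draw a fresh design $\tX\sim P_0$, and draw $\beta\sim G_{\tX}$. Let $\bar Q$ be the marginal law of $\beta$, and let $P_\beta$ be the conditional law of $\tX$ given by Bayes' rule. Define
\[
S(Q)=-\frac N2\int\ln\Big(1+\frac{\|\tau\|^2}{N\Delta}\Big)dQ-\KL(Q\|\pi)\ \le0 .
\]

\begin{lemma}\label{lem:lsi}
We have $S(\bar Q)\ge\ln\mathcal Z_p-\cE(b)-C\sqrt\delta\,p$ and
\begin{align}\label{eq:close}
\int\KL\big(P_\beta\,\big\|\,P^{\Xi(\tau)}\big)\,\bar Q(d\beta)\le C\delta p .
\end{align}
\end{lemma}

\begin{proof}
The chain rule gives $\E\,\KL(G_{\tX}\|\pi)=\KL(\bar Q\|\pi)+\int\KL(P_\beta\|P_0)\,d\bar Q$. By \eqref{eq:link} and the Gibbs principle,
\[
-\frac1{2\Delta}\E_{P_\beta}\|\tX\tau\|^2-\KL(P_\beta\|P_0)\le-\frac N2\ln\Big(1+\frac{\|\tau\|^2}{N\Delta}\Big).
\]
Hence $S(\bar Q)\ge\E\,\Phi(b;\tX)$. The first claim follows from \eqref{eq:c1} on $\Omega_\delta$, together with the bound $\Phi(b;\tX)\ge T_b(\pi;\tX)\ge-C(\|\tX\|^2+L)p$ on its exponentially small complement.

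We prove \eqref{eq:close} by means of \eqref{eq:lsi}. By \eqref{eq:link} and \eqref{eq:GX}, the function $\ln(dP_\beta/dP^{\Xi(\tau)})$ equals
\[
\omega=-\tau^\top B\tau-\Gamma(A+B)
\]
up to a term independent of $\tX$. Abbreviate $G=G_{\tX}$ and $\Sigma=\Sigma_G$. Let $\cC=\nabla^2\Gamma(A+B)$ be the covariance operator of $\tau\tau^\top$ under $G$, acting on symmetric matrices. The implicit function theorem, applied to $pB/L=-\nabla\Gamma(A+B)$, gives $dB=-\cK\,dA$, where
\[
\cK=(\cC+p/L)^{-1}\cC,\qquad0\preceq\cK\preceq I,\qquad\tr\cK\le\frac Lp\tr\cC\le CLp .
\]
Consequently $\nabla_{\tX}\omega=\tX D/\Delta$ with $D=\Sigma+\cK(\tau\tau^\top-\Sigma)$. Thus \eqref{eq:lsi} bounds the left side of \eqref{eq:close} by
\begin{align}\label{eq:fisher}
\frac1{2N\Delta^2}\,\E\big[\|\tX\|^2\,\E_G\|D\|_F^2\big],\qquad\text{where}\qquad\E_G\|D\|_F^2\le\|\Sigma\|_F^2+\E_G\|\cK(\tau\tau^\top)\|_F^2 .
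\end{align}
We always have $\E_G\|D\|_F^2\le Cp^2$, so the event $\tX\notin\Omega_\delta$ contributes $o(1)$. It remains to show that $\E_G\|D\|_F^2\le C\delta p^2$ for $\tX\in\Omega_\delta$.

On this event, \eqref{eq:c1} gives $\|\Sigma\|_F^2\le2Mp^2/L$. Decompose $G$ by Lemma~\ref{lem:dec} with $t=p^{-1/4}$, and use this mixture in \eqref{eq:Phiplus}. Since $\int\KL(G_w\|\pi)\,d\nu=\KL(G\|\pi)+\int\KL(G_w\|G)\,d\nu$, we get
\[
\Phi^+(b;\tX)\ge\Phi(b;\tX)+\delta\int\|w-b\|^2d\nu-Cp^{3/4}.
\]
Now \eqref{eq:c2} yields $\int\|w-b\|^2d\nu\le C\delta p$. Put $\rho=\beta-w$. Then $\|\tau\tau^\top-\rho\rho^\top\|_F\le C\sqrt p\,\|w-b\|$, and so
\[
\E_G\|\cK(\tau\tau^\top)\|_F^2\le C\delta p^2+2\int\tr(\cK^2\mathcal M_w)\,\nu(dw),\qquad\mathcal M_w=\E_{G_w}\big[(\rho\rho^\top)\otimes(\rho\rho^\top)\big].
\]
For independent $\rho,\rho'$ under $G_w$, the sub-Gaussian bound gives
$\tr\mathcal M_w^2=\E(\rho\cdot\rho')^4\le Ct^{-2}\,\E\|\rho'\|^4\le Cp^{5/2}$.
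By Cauchy--Schwarz and $\tr\cK^4\le\tr\cK$,
\[
\tr(\cK^2\mathcal M_w)\le(\tr\cK)^{1/2}(\tr\mathcal M_w^2)^{1/2}\le C\sqrt L\,p^{7/4}=o(p^2).
\]
Inserting these estimates into \eqref{eq:fisher} completes the proof.
\end{proof}

\subsection{Attaining the Global Maximum}

The required measure is a restriction of $\bar Q$. The partition in the next statement is needed only for the special priors.

\begin{lemma}\label{lem:upper}
Let $X,y,b$ be as in Lemma~\ref{lem:center}, and take any Borel partition of $\B$ into at most $e^{p^{1/4}}$ cells. There is $Q\ll\pi$, carried by a subset of one cell on which $\|\beta-b\|^2$ varies by at most $1$, such that
\[
\cP(Q)\le C\delta^{1/16},\qquad\ft(Q)\ge F_p-C\delta^{1/16},\qquad\|a_Q-b\|\le C\delta^{1/16}\sqrt p .
\]
It is invariant under every orthogonal map that preserves $\pi$, $b$ and each cell.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $Q$.} For any $Q$ put $Z_Q=\int(dP^{\Xi(\tau)}/dP_0)\,dQ$. Let $\mathcal S=\{\tX:\|\tX\|\le K_1,\ Z_{\bar Q}(\tX)\le p\}$. Since $\E_{P_0}Z_{\bar Q}=1$, we have $P_0(\mathcal S^c)\le2/p$. Call $\beta$ \emph{good} if
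\[
\KL(P_\beta\|P^{\Xi(\tau)})\le\sqrt\delta\,p\qquad\text{and}\qquad P_\beta(\mathcal S)\ge\tfrac12 .
\]
By \eqref{eq:close} and Markov's inequality, the other points have $\bar Q$-mass at most $C\sqrt\delta$.

Refine the partition according to goodness and the integer part of $\|\tau\|^2$. Let $Q_j$ be the conditional laws of $\bar Q$ on the new cells, and $w_j$ their masses. Then
\[
\sum_jw_jS(Q_j)=S(\bar Q)+\sum_jw_j\ln w_j\ge S(\bar Q)-o(p).
\]
Discard the cells that are not good or have $w_j<e^{-\sqrt p}$. They have total mass at most $C\sqrt\delta$. Since $S\le0$ and $S(\bar Q)\ge-Cp$, one of the remaining measures $Q=Q_j$ satisfies
\begin{align}\label{eq:SQ}
S(Q)\ge S(\bar Q)-C\sqrt\delta\,p\ge\ln\mathcal Z_p-\cE(b)-C\sqrt\delta\,p .
\end{align}
The construction \eqref{eq:GX} is equivariant under orthogonal maps preserving $\pi$ and $b$, and $P_0$ is invariant. Hence $\bar Q$, $\mathcal S$ and the good set are invariant, which gives the last assertion of the lemma.

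\emph{Step 2: the R\'enyi divergence is small.} Let $\beta$ be good. Data processing gives $P_\beta(\mathcal S)\ln(1/P^{\Xi(\tau)}(\mathcal S))\le\sqrt\delta\,p+\ln2$, so $P^{\Xi(\tau)}(\mathcal S)\ge\frac14e^{-2\sqrt\delta\,p}$. By \eqref{eq:conc}, with $P^{\Xi(\tau)}$-probability at least $1-e^{-\sqrt\delta\,p}$ the matrix $\tX$ is within Frobenius distance $C\delta^{1/4}$ of $\mathcal S$. In that case \eqref{eq:link} gives $\ln Z_{\bar Q}(\tX)\le\ln p+C\delta^{1/4}p$.

Moreover $Z_Q\le e^{\sqrt p}Z_{\bar Q}$ and $Z_Q\le e^{Cp}$ everywhere. As $\gamma p=O(\sqrt p)$,
\[
\E_{P_0}Z_Q^{1+\gamma}=\int\E_{P^{\Xi(\tau)}}[Z_Q^\gamma]\,dQ\le e^{C\gamma\delta^{1/4}p}+e^{C\gamma p-\sqrt\delta\,p}\le2e^{C\gamma\delta^{1/4}p}.
\]
Let $\mu$ be the law of $\Xi(\beta-b)$ under $Q$. Lemma~\ref{lem:spike} now yields
\begin{align}\label{eq:Pb}
\sup_{r\ge0}\{\Psi_\mu(r)-Nu(r)\}\le C\delta^{1/4}p .
\end{align}

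\emph{Step 3: recentering.} We have $\Psi_\mu(r)\ge\frac r2\|\int\xi\,d\mu\|^2$ and $u(r)\le r^2/4$. The left side of \eqref{eq:Pb} is therefore at least $\|\int\xi\,d\mu\|^4/(4N)$. Under $Q$, the denominator in $\Xi(\tau)$ is constant up to $O(1/N)$. It follows that $\|a_Q-b\|\le C\delta^{1/16}\sqrt p$.

Replacing the center $b$ by $a_Q$ moves $\mu$ by at most $C\delta^{1/16}\sqrt p$ in $W_\infty$. Lemma~\ref{lem:cont}(b) and \eqref{eq:Pb} then give $\cP(Q)\le C\delta^{1/16}$. Finally, $\cE(a_Q)\ge\cE(b)-C\delta^{1/16}p$, and $Nv_Q\le\|\tau\|^2+1$ holds $Q$-almost surely. Hence
$p\ft(Q)\ge\cE(b)+S(Q)-C\delta^{1/16}p$, and \eqref{eq:SQ} finishes the proof.
\end{proof}

\section{NECESSITY OF THE CONSTRAINT}\label{sec:ex}

Both examples use the response $y=0$.

\emph{The constraint cannot be dropped.} Take the spherical prior and suppose that $\alpha\Delta<\sqrt\alpha-1$. Then $\alpha>1$ and $c_*:=\alpha\Delta/(\sqrt\alpha-1)<1$. The least eigenvalue of $X^\top X$ converges to $(1-\alpha^{-1/2})^2$ \citep{BY}. So the maximum of $\fs$ over $\{c(a)=c\}$ equals, up to a uniform $o_P(1)$,
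\[
f_0(c)=-\frac{(1-\alpha^{-1/2})^2(1-c)}{2\Delta}-\frac\alpha2\ln\Big(1+\frac c{\alpha\Delta}\Big)+\frac12\ln c,\qquad
f_0'(c)=\frac{((\sqrt\alpha-1)c-\alpha\Delta)^2}{2\alpha\Delta\,c\,(\alpha\Delta+c)} .
\]
By \eqref{eq:cor}, $F_p\to f_0(c_*)$. The unconstrained maximum converges to the strictly larger value $f_0(1)$.

\emph{The local condition \eqref{eq:local} is not enough.} Let $\pi$ be uniform on $\{\pm1\}^p$ and let $\alpha\le1$. The measure $Q=\pi$ satisfies \eqref{eq:local} for large $p$ and solves the TAP equations exactly. Its value is $\ft(\pi)=-\frac\alpha2\ln(1+\frac1{\alpha\Delta})+o(1)$. On the other hand, for a small constant $\eta=\eta(\alpha)>0$,
\[
\mathbb P\Big(\min_{\beta\in\{\pm1\}^p}\|X\beta\|^2\le\eta p\Big)\le2^p\,\mathbb P(\chi_N^2\le\eta N)\le2^p(e\eta)^{N/2}\to0 .
\]
Thus $F_p\le-\eta/(2\Delta)$ with high probability. For small $\Delta$ this lies below $\ft(\pi)$ by a positive constant.

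\section{CONCLUSION}

The TAP formula for linear regression with a Gaussian design requires neither a correctly specified model nor a symmetric prior. The functional keeps its classical form for every response, provided that the trial measures obey the inequality encoded in \eqref{eq:defect}.

Our result is a leading-order statement for Gaussian designs and priors of bounded radius. It does not contain the $O_P(1/p)$ rate or the design universality that \citet{LY} obtain in the Bayes-optimal spherical model, and extending those features to the present setting is open. We also do not know whether the slack $\varepsilon$ can be set to zero for product priors, as it can on the sphere. Finally, the proof gives no efficient method for finding the constrained maximum.

\newpage
\appendix
\begin{center}\LARGE\textbf{Supplementary Materials}\end{center}

\section{PROOFS OF LEMMAS \ref{lem:cont} AND \ref{lem:dec}}\label{app:aux}

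\begin{proof}[Proof of Lemma~\ref{lem:cont}]
The gradient of $\ell_\mu$ is $\sqrt r$ times a weighted mean of $\xi$. So $\ell_\mu$ and $\bar\ell_\mu$ are $C\sqrt p$-Lipschitz on $\R^p$, and $|\bar\ell_\mu|\le Cp$ on the support of $\mu$.

(a) A change of measure gives $\E e^{(1+\gamma)\ell_\mu(g)}=\int\E_ge^{\gamma\ell_\mu(\sqrt r\xi+g)}\mu(d\xi)$. By Jensen's inequality and \eqref{eq:conc}, the logarithm of the inner expectation lies between $\gamma\bar\ell_\mu(\xi)$ and $\gamma\bar\ell_\mu(\xi)+C\gamma^2p$. Since $\gamma p=O(\sqrt p)$, the formula follows. The inequality is Jensen's.

(b) Couple $\mu$ and $\mu'$ with $\|\xi-\xi'\|\le d$ almost surely. Using the same coupling inside the integrals that define $\ell_\mu$ and $\ell_{\mu'}$, we get
\[
|\ell_\mu(\sqrt r\xi+g)-\ell_{\mu'}(\sqrt r\xi'+g)|\le Cd\,(\|g\|+\sqrt p).
\]
Hence $|\bar\ell_\mu(\xi)-\bar\ell_{\mu'}(\xi')|\le Cd\sqrt p$, and (a) applies.

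(c) Since $\E e^{\ell_\mu(g)}=1$, the Donsker--Varadhan inequality gives
\[
\psi_{\mu'}(r)\ge\int\bar\ell_\mu\,d\mu'\ge\psi_\mu(r)-C\sqrt p\,W_1(\mu,\mu').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
For a probability measure $\nu$ on $\B$ let $k_\nu(\beta)=\int e^{-t\|\beta-w\|^2/2}\nu(dw)$. By weak compactness, some $\nu$ maximizes $\int\ln k_\nu\,dG$. Differentiating in the direction of a point mass gives
\[
\zeta(w):=\int\frac{e^{-t\|\beta-w\|^2/2}}{k_\nu(\beta)}\,G(d\beta)\le1\qquad\text{for }w\in\B .
\]
This extends to all $w\in\R^p$, because projecting $w$ onto $\B$ does not increase its distance to points of $\B$. Since $\int\zeta\,d\nu=1$, we have $\zeta=1$ $\nu$-almost everywhere. So $G_w(d\beta)=e^{-t\|\beta-w\|^2/2}k_\nu(\beta)^{-1}G(d\beta)$ are probability measures with mixture $G$. The inequality $\zeta(w+h/t)\le1$ is exactly the asserted sub-Gaussian bound. Finally, comparing $\nu$ with the point mass at the origin gives
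\[
\int\KL(G_w\|G)\,d\nu\le-\int\ln k_\nu\,dG\le tK^2p/2 .\qedhere
\]
\end{proof}

\section{PROOF OF THEOREM \ref{thm:prod}}\label{app:prod}

\emph{Step 1: comparison of the two defects.} Mutual information increases with $r$, so $\psi_{\mu^\circ}(r)-\theta Nr/2$ is nonincreasing. The supremum defining $\cP^\circ$ may therefore be restricted to $r\le r_0$. Lemma~\ref{lem:cont}(c) gives, for all $Q,Q'$ on $\B$,
\begin{align}\label{eq:W1}
|\cP^\circ(Q)-\cP^\circ(Q')|\le C\,W_1(Q,Q')/\sqrt p .
\end{align}

Let $Q$ be a product measure on $[-K,K]^p$, and let $\mu$ be as in \eqref{eq:defect}. Changing $\eta p$ coordinates of $\beta$ changes $\bar\ell_\mu(\Xi(\beta-a_Q))$ by at most $C\sqrt\eta\,p$. Under a product measure, the Hamming $\eta p$-neighborhood of a set of measure at least $\frac12$ has measure at least $1-2e^{-\eta^2p/C}$ \citep{Ledoux}. So this function is within $C\sqrt\eta\,p$ of its median outside an event of probability $4e^{-\eta^2p/C}$. It is bounded by $Cp$, and $\gamma p=O(\sqrt p)$. As $\eta>0$ is arbitrary, Lemma~\ref{lem:cont}(a) gives $\Psi_\mu=\psi_\mu+o(p)$ on $[0,r_0]$.

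Also $\Var_Q(\|\beta-a_Q\|^2/N)=O(1/p)$, so $W_1(\mu,\mu^\circ)=O(1)$. The same reasoning applies at every $\Delta'\in[\Delta,\Delta+1]$. Thus, uniformly over product measures,
\begin{align}\label{eq:PP}
\cP_{\Delta'}(Q)=\cP^\circ_{\Delta'}(Q)+o(1).
\end{align}
Lemma~\ref{lem:lower} with $\delta=(2\varepsilon)^{1/36}$ now proves the right inequality in (i).

\emph{Step 2: the TAP equations.} Keep this $\delta$, let $X\in\Omega_\delta$, and let $Q$ be as in (ii). Put $a=a_Q$, $v=v_Q$ and $k_i=\KL(Q_i\|Q_i^*)$. The Onsager term is convex in $v$, and $Nv_{Q'}\le\int\|\beta-a\|^2dQ'$. Expanding $\cE$ around $a$, we find for every product measure $Q'$ that
\begin{align}\label{eq:gain}
p\big(\ft(Q')-\ft(Q)\big)\ge\sum_i\big(k_i-\KL(Q_i'\|Q_i^*)\big)-\frac{K_1^2}{2\Delta}\|a_{Q'}-a\|^2 .
\end{align}
Let $\mathcal I$ be the set of the $\lceil\delta p\rceil$ indices with the largest $k_i$, and let $\lambda=\min\{1,\Delta/(2K_1^2K^2)\}$. Set $Q_i'=(1-\lambda)Q_i+\lambda Q_i^*$ for $i\in\mathcal I$, and $Q_i'=Q_i$ otherwise. For $i\in\mathcal I$, convexity gives $\KL(Q_i'\|Q_i^*)\le(1-\lambda)k_i$, and Pinsker's inequality gives $(a_{Q'}-a)_i^2\le2K^2\lambda^2k_i$. Hence
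\begin{align}\label{eq:gain2}
p\big(\ft(Q')-\ft(Q)\big)\ge\frac\lambda2\sum_{i\in\mathcal I}k_i\ge\frac{\lambda\delta}2\sum_{i=1}^pk_i .
\end{align}

We next check that $Q'$ satisfies the constraint at $\Delta'=\Delta+C_1\delta$, for a large constant $C_1$. Take any law on $[-K,K]$, with independent centered samples $\tau,\tau'$. Comparison with the R\'enyi divergence of order two and Hoeffding's lemma give $0\le\psi_i(s)\le\ln\E e^{s\tau\tau'}\le Cs^2$. So passing from $Q$ to $Q'$ increases the sum in \eqref{eq:scalar} by at most $C\delta ps^2$. Also $|v_{Q'}-v|\le C\delta$. On the relevant range $s\le r_0/\Delta$, convexity of $u$ gives
\[
u\big(s(\Delta'+v_{Q'})\big)-u\big(s(\Delta+v)\big)\ge u'(s\Delta)\,s\,(C_1-C)\delta\ge\frac{\Delta(C_1-C)}{2(1+r_0)}\,\delta s^2 .
\]
For $C_1$ large it follows that $\cP^\circ_{\Delta'}(Q')\le\cP^\circ(Q)\le\varepsilon$. By \eqref{eq:PP} and Lemma~\ref{lem:lower}, $\ft(Q')\le F_p+C\delta^2$. Since $\ft(Q)\ge F_p-\varepsilon$, \eqref{eq:gain2} yields $\sum_ik_i\le C\delta p$. This is (ii).

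\emph{Step 3: a product near-maximizer.} We use the method of types, a route to product priors suggested by \citet{YL}. Take a new small $\delta$, let $X\in\Omega_\delta$, and let $b$ be given by Lemma~\ref{lem:center}. Its coordinates take at most $2KL^2+1$ values, and we group the indices into blocks accordingly. Divide $[-K,K]$ into $\lceil 2K/\delta\rceil$ bins of length at most $\delta$. The \emph{type} of $\beta$ lists how many coordinates of each block fall in each bin. There are polynomially many types, so Lemma~\ref{lem:upper} applies to this partition. It gives a measure $\tilde Q$, carried by one type class $\mathcal T$ and invariant under permutations within blocks.

Under $\tilde Q$, the quantity $\|\beta-a_{\tilde Q}\|^2/N$ is within $C\delta^{1/16}$ of $v_{\tilde Q}$. Lemma~\ref{lem:cont}(a) and (c) therefore give $\cP^\circ(\tilde Q)\le C\delta^{1/16}$.

Define $Q=\bigotimes_iQ_i$ as follows. The law $Q_i$ gives each bin its frequency, under the type $\mathcal T$, in the block of $i$. Within each bin it is proportional to $\pi_0$. On $\mathcal T$ the density $dQ/d\pi$ is constant and equal to $e^{\KL(Q\|\pi)}$. Hence
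\[
\KL(Q\|\pi)\le-\ln\pi(\mathcal T)\le\KL(\tilde Q\|\pi).
\]
The sequence of bins is uniform on its type class both under $\tilde Q$ and under $Q(\cdot\,|\,\mathcal T)$. Since $\mathcal T$ is a most likely type under $Q$, we have $-\ln Q(\mathcal T)=o(p)$. The inequality of \citet{Marton} states that any law $P'$ can be coupled with a product law $P$ on $p$ coordinates with expected Hamming distance at most $\sqrt{p\,\KL(P'\|P)/2}$. So $\tilde Q$ and $Q$ can be coupled with bins that differ in $o(p)$ places on average. This gives $W_1(\tilde Q,Q)\le2\delta\sqrt p$. By \eqref{eq:W1} and \eqref{eq:tap},
\[
\cP^\circ(Q)\le\varepsilon',\qquad\ft(Q)\ge F_p-\varepsilon',\qquad\text{where }\varepsilon'=C\delta^{1/16}.
\]

Finally, apply Step~2 to $Q$ with $\varepsilon'$ in place of $\varepsilon$. The measure $Q^*=\bigotimes_iQ_i^*$ has the tilted form required in (i), and $\sum_ik_i\le C(\varepsilon')^{1/36}p$. By \eqref{eq:gain} and Pinsker's inequality,
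\[
\ft(Q^*)\ge\ft(Q)-C(\varepsilon')^{1/36},\qquad W_1(Q,Q^*)\le C(\varepsilon')^{1/144}\sqrt p .
\]
Choose $\delta$ small in terms of $\varepsilon$. Then \eqref{eq:W1} gives $\cP^\circ(Q^*)\le\varepsilon$, and $\ft(Q^*)\ge F_p-\varepsilon$. This is the left inequality in (i). Three sets of the form $\Omega_\delta$ were used, which accounts for the stated probability. \qed

\section{PROOF OF COROLLARY \ref{cor:sph}}\label{app:sph}

Call $Q\ll\pi$ \emph{zonal} if, for some unit vector $e$, it is invariant under the orthogonal maps fixing $e$ and is carried by a band $\{t\le\beta\cdot e\le t+1\}$. Put $c=c(a_Q)$ and $c_0=e^{-2M-2}$. Under $\pi$, the density of $\beta\cdot e$ at $t$ is proportional to $(1-t^2/p)^{(p-3)/2}$. Also $\KL(Q\|\pi)\ge-\ln\pi(\text{band})$. If $c<c_0$, these facts give $\ft(Q)\le-M-1+o(1)$. If $c\ge c_0$, they give
\begin{align}\label{eq:zonal}
\ft(Q)\le\fs(a_Q)+o(1),
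\end{align}
with equality when $Q$ is $\pi$ conditioned on the band.

We compute the defect when $c\ge c_0$. Let $x=\alpha c/(\alpha\Delta+c)$, and let $\mu$ be uniform on the sphere of radius $\sqrt{xp}$ in $e^\perp$. The law of $\Xi(\beta-a_Q)$ is within $o(\sqrt p)$ of $\mu$ in $W_\infty$. By symmetry $\bar\ell_\mu$ is constant on the support of $\mu$, so $\Psi_\mu=\psi_\mu+O(\sqrt p)$ by Lemma~\ref{lem:cont}(a).

Comparison with the Gaussian law of the same covariance gives $\psi_\mu(r)\ge p\,u(rx)-O(1)$. Since $W_1(\mu,\cN(0,xI_p))=O(1)$, Lemma~\ref{lem:cont}(c) gives $\psi_\mu(r)\le p\,u(rx)+O(\sqrt p)$. By Lemma~\ref{lem:cont}(b),
\[
\cP(Q)=\mathcal D(c)+o(1),\qquad\mathcal D(c):=\max_{0\le r\le r_0}\{u(rx)-\alpha u(r)\}.
\]
The function $\mathcal D$ is continuous. The derivative of $u(rx)-\alpha u(r)$ has the sign of $(x^2-\alpha)+rx(x-\alpha)$, and $x<\alpha$. So $\mathcal D(c)=0$ exactly when $x^2\le\alpha$, that is, when $(\sqrt\alpha-1)c\le\alpha\Delta$.

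Let $a$ satisfy this constraint. If $c(a)<c_0$, then $\fs(a)<F_p$ by \eqref{eq:K1}. Otherwise write $a=\|a\|e$, and let $Q$ be $\pi$ conditioned on $\{\|a\|\le\beta\cdot e\le\|a\|+1\}$. Then $\ft(Q)=\fs(a)+o(1)$ and $\cP(Q)=o(1)$. Theorem~\ref{thm:main} gives $\fs(a)\le F_p+o_P(1)$, uniformly in $a$ and $y$.

Conversely, apply Lemma~\ref{lem:upper} to the partition into bands of width one orthogonal to $b$, choosing any direction if $b=0$. This gives a zonal $Q$ with $\ft(Q)\ge F_p-C\delta^{1/16}\ge-M$, so that $c\ge c_0$. By \eqref{eq:zonal}, $\fs(a_Q)\ge F_p-C\delta^{1/16}$, and also $\mathcal D(c)\le C\delta^{1/16}$. If $\alpha\Delta\ge\sqrt\alpha-1$, the constraint is vacuous and \eqref{eq:cor} follows. Otherwise, continuity of $\mathcal D$ gives $c\le c_*+\eta(\delta)$, where $c_*=\alpha\Delta/(\sqrt\alpha-1)<1$ and $\eta(\delta)\to0$ as $\delta\to0$. If $c>c_*$, rescale $a_Q$ so that $c=c_*$. This changes $\fs$ by at most $C\eta(\delta)$. Letting $\delta\to0$ proves \eqref{eq:cor}.

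When $\alpha\Delta\ge\sqrt\alpha-1$, \eqref{eq:cor} is the unconstrained formula. In the opposite case that formula fails at $y=0$, by the first example of Section~\ref{sec:ex}. \qed

\end{document}
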